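# A Generic Envelope Theorem for Nonconvex Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic discounted infinite horizon programs on a bounded state space, with $C^1$ constraints that satisfy the Mangasarian-Fromovitz condition. Returns need not be concave, feasible sets need not be convex, and solutions need not be interior. We prove that for a residual set of $C^1$ return functions, whenever the value function is Lipschitz, it is strictly differentiable at almost every state, and *every* bounded sequence of Lagrange multipliers gives its gradient there. Genericity cannot be dropped: in an example with quadratic data, both conclusions fail on a set of states of positive measure. With shocks, the conclusion about multipliers can fail for every return. We give applications to value iteration and to monotone controls.

# 1 Introduction

The envelope theorem is what allows an economist to read a Lagrange multiplier as a marginal value. In dynamic programming it is the link between the Bellman equation and the Euler equations. The classical versions, due to Mirman and Zilcha [17] and Benveniste and Scheinkman [4], require concavity and interior solutions. Models with increasing returns, indivisibilities or occasionally binding constraints often have neither.

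Morand, Reffett and Tarafdar [18] proposed to treat such models as Lipschitz programs with smooth constraints. The objective is only Lipschitz because it contains next period's value function. Under the Mangasarian-Fromovitz constraint qualification (MFCQ), they bound the Clarke gradient of the value function by the derivatives of the Lagrangian at all solutions and all multipliers. To turn these bounds into a formula they need a unique multiplier, and they observe that no general condition on primitives is known to deliver one when the objective is merely Lipschitz ([18], Section 4.2). This leaves a basic question open. In a nonconvex infinite horizon program with binding constraints, is the shadow price of the initial state equal to its marginal value?

We show that the answer is no in general, and yes generically. For the negative part, we give a program with quadratic data and a Lipschitz value function. On a set of states of positive measure, the marginal value of one state variable is $0$, while its shadow prices fill the interval $[-1,1]$.

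The positive part is the main result (Theorem 9). Fix a discount factor and any deterministic system of $C^1$ constraints on a bounded state space that satisfies MFCQ. For all return functions in a residual subset of $C^1$, if the value function is Lipschitz, then at almost every initial state:

- the optimal plan is unique and has a bounded sequence of multipliers;
- the value function is strictly differentiable;
- its gradient is given by every bounded multiplier sequence, and by every multiplier of the Bellman equation.

At these states the bounds of [18] collapse to the classical formula. Only the return is perturbed, and it remains stationary. The constraints are untouched, so their gradients may be linearly dependent at every date.

Three restrictions should be kept in mind. Genericity refers to the $C^1$ topology, and we do not know whether the theorem holds in the $C^2$ topology. The theorem identifies the shadow price of the initial state, and does not assert that all multipliers are unique. Finally, the program is deterministic. A second example shows that this last restriction is needed for the statement about multiplier sequences.

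# 2 Existing Literature

For concave dynamic programs, Rincón-Zapatero and Santos [23] obtain a $C^1$ value function without interiority, using linear independence of the binding constraints and an asymptotic condition. Marimon and Werner [15] study nonunique multipliers through saddle points, building on Milgrom and Segal [16]. Without concavity, differentiability along optimal paths has been obtained from interiority or from differentiable lower support functions (Amir, Mirman and Perkins [1], Askri and Le Van [3], Clausen and Strub [8]).

A second group of results descends from Gauvin and Dubeau [9] and estimates generalized gradients. It includes [18], its sequel [19], Mordukhovich and Sagara [20] and Hosoya [11]. These estimates become formulas under further hypotheses of regularity, interiority or uniqueness. Conditions for a Lipschitz value function are given by Hinderer [10].

The closest result to ours is due to Bolte, Pauwels and Traoré [5], following Pauwels [22]. For finite dimensional programs with semialgebraic (more generally, definable) data satisfying MFCQ, they show that every multiplier gives the gradient of the value function at almost every parameter. Example 1 below shows that this theorem does not extend to an infinite horizon. Generic results in the style of Spingarn and Rockafellar [25] perturb the constraints and rest on Sard's theorem, which fails in infinite dimensions (Kupka [13]). Our example is in the spirit of Kupka's. We know of no earlier almost everywhere envelope formula for nonconvex infinite horizon programs that assumes only MFCQ of the constraints.

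The proof borrows three ideas. Generic uniqueness of optimal plans follows from convexity in the objective, as in Mañé [14]. We limit oscillations of a gradient by an energy increment, as in the Baire category method for differential inclusions (see Kirchheim [12]). And we stabilize maximizers by a random perturbation, which is reminiscent of the isolation lemma of Mulmuley, Vazirani and Vazirani [21] and of the randomly shifted grids of Arora [2].

Section 3 describes the programs and the multiplier rule. Section 4 proves the main theorem and gives the two examples. Section 5 contains applications, and the appendix collects terminology.

# 3 Lipschitz Dynamic Programs

Let $X\subset\mathbf R^m$ be nonempty, bounded, open and convex, and let $0<\beta<1$. Controls are recorded as coordinates of next period's state. The feasible correspondence is
$$D(x)=\{y\in\mathbf R^m:\ g(x,y)\le 0,\ h(x,y)=0\},$$
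where $g$ and $h$ have finitely many components. Write $\Gamma=\{(x,y):x\in\bar X,\ y\in D(x)\}$.

**Definition 1** *A point $(x,y)\in\Gamma$ satisfies MFCQ if $h_y(x,y)$ has full row rank, and there is a vector $v$ with $h_y(x,y)v=0$ and $g^i_y(x,y)v<0$ for all $i$ such that $g^i(x,y)=0$.*

The following assumptions are maintained throughout.

*Assumption 1: The maps $g$ and $h$ are $C^1$ on $\mathbf R^{2m}$. For $x\in\bar X$, $D(x)$ is a nonempty subset of $\bar X$. For $x\in X$, it is a subset of $X$.*

*Assumption 2: Every point of $\Gamma$ satisfies MFCQ.*

A *plan* from $s$ is a sequence with $x_0=s$ and $x_{t+1}\in D(x_t)$. For a continuous return $u$ on $\bar X\times\bar X$, the value function is
$$V_u(s)=\max\Big\{\sum_{t\ge0}\beta^tu(x_t,x_{t+1}):\ (x_t)\text{ is a plan from }s\Big\}.$$
The assumptions make $\Gamma$ compact and $D$ continuous. Hence $V_u$ is continuous, and it is the unique bounded fixed point of the Bellman operator
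$$(\mathcal BW)(x)=\max_{y\in D(x)}\{u(x,y)+\beta W(y)\}.\tag{3.1}$$

We use three standard facts without further comment. The set of plans is compact under pointwise convergence. If $u_k\to u$ uniformly, then $V_{u_k}\to V_u$ uniformly. In that case, any pointwise limit of optimal plans for the $u_k$ is an optimal plan for $u$.

Let $\mathcal C=C^1(\bar X\times\bar X)$, with its usual norm. For a function $\varphi$ on $\mathbf R^m$, write $u[\varphi]$ for the return $u(x,y)+\beta\varphi(y)$. This perturbation adds $\sum_{t\ge1}\beta^t\varphi(x_t)$ to the payoff of a plan. The Lebesgue measure of a set $E$ is $|E|$.

## 3.1 Lagrange Multiplier Rule

**Definition 2** *Let $u\in\mathcal C$. A multiplier sequence for a plan $(x_t)$ is a sequence $(\lambda_t,\mu_t)_{t\ge0}$ such that, with all functions evaluated at $(x_t,x_{t+1})$,*
$$\lambda_t\ge0,\qquad \lambda_tg=0,\qquad p_t:=u_x-\lambda_tg_x-\mu_th_x,\tag{3.2}$$
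$$u_y+\beta p_{t+1}=\lambda_tg_y+\mu_th_y.\tag{3.3}$$
*We call $p_0$ its shadow price.*

Thus $p_0$ is the derivative of the Lagrangian in the initial state, and (3.3) is the Euler equation. The following rule is standard. Here $\partial^+$ is the limiting superdifferential, whose convex hull is the Clarke gradient $\partial$.

**Proposition 3** *Let $u\in\mathcal C$, let $W$ be $L$-Lipschitz, let $x\in X$, and let $p\in\partial^+(\mathcal BW)(x)$. Then there are a maximizer $y$ in (3.1), a vector $p'\in\partial^+W(y)$, and multipliers with*
$$\lambda\ge0,\quad\lambda g=0,\quad p=u_x-\lambda g_x-\mu h_x,\quad u_y+\beta p'=\lambda g_y+\mu h_y.$$
*The multipliers are bounded by a constant that depends only on $L$, $\|u\|$ and the constraints. In particular, if $V_u$ is Lipschitz and $s\in X$, every element of $\partial^+V_u(s)$ is the shadow price of a bounded multiplier sequence for some optimal plan from $s$.*

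**Proof.** The function $-\mathcal BW$ is the minimum over $y$ of $-u(x,y)-\beta W(y)$ plus the indicator of $\Gamma$. The displayed relations follow from the rule for subgradients of minimal values, the sum rule, and the formula for the normal cone under MFCQ ([24], Theorem 10.13, Corollary 10.9 and Theorem 6.14). By MFCQ and compactness of $\Gamma$, there is a constant $c$ such that $|(\lambda,\mu)|\le c|\lambda g_y+\mu h_y|$ on $\Gamma$ whenever $\lambda\ge0$ and $\lambda g=0$. Since $|p'|\le L$, the bound follows. For the last assertion, iterate with $W=V_u$. ■

The next lemma says that a shadow price acts as a supergradient as long as optimal plans stay close together.

**Lemma 4** *Given $u\in\mathcal C$ and $C>0$, there is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, for which the following holds. Let $\varphi$ be continuous, let $V=V_{u[\varphi]}$ be $L$-Lipschitz, and let $(x_t)$ and $(x_t')$ be optimal plans for $u[\varphi]$. Put $\Delta_t=x_t'-x_t$. Suppose that multipliers bounded by $C$ satisfy (3.2) along $(x_t)$, and that for $0\le t<T$ there are vectors $\zeta_{t+1}$ with*
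$$u_y+\beta(p_{t+1}+\zeta_{t+1})=\lambda_tg_y+\mu_th_y,\qquad \varphi(x'_{t+1})-\varphi(x_{t+1})\le\zeta_{t+1}\cdot\Delta_{t+1}.\tag{3.4}$$
*If $|\Delta_t|\le\rho$ for $0\le t\le T$, then*
$$V(x_0')-V(x_0)\le p_0\cdot\Delta_0+(L+|p_T|)\beta^T|\Delta_T|+\rho\,\omega(\rho).$$

**Proof.** The Lagrangian $u-\lambda_tg-\mu_th$ is at least $u$ on $\Gamma$, and equals $u$ at $(x_t,x_{t+1})$. Its gradient has a modulus of continuity that depends only on $u,g,h$ and $C$. So (3.4) gives, for $t<T$,
$$u[\varphi](x_t',x_{t+1}')-u[\varphi](x_t,x_{t+1})\le p_t\cdot\Delta_t-\beta p_{t+1}\cdot\Delta_{t+1}+(1-\beta)\rho\,\omega(\rho)$$
for a suitable $\omega$. Multiply by $\beta^t$ and sum over $t<T$. Then add the inequality $\beta^T(V(x_T')-V(x_T))\le L\beta^T|\Delta_T|$. ■

# 4 Differentiability of the Value Function

We first describe the generic set of returns. We then prove that the shadow price is unique almost everywhere, which is the main step, and deduce the envelope theorem.

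## 4.1 Generic Returns

For $F\subset\mathcal C\times\bar X$, write $F_u=\{s:(u,s)\in F\}$.

**Lemma 5** *If $F$ is closed, then $u\mapsto|F_u|$ is upper semicontinuous. For all $u$ in a residual set,*
$$|F_u\setminus F_{u'}|\to0\quad\text{as }u'\to u.\tag{4.1}$$

**Proof.** Let $u_k\to u$. A point outside $F_u$ lies in only finitely many $F_{u_k}$, so $|F_{u_k}\setminus F_u|\to0$. This gives upper semicontinuity, and it gives (4.1) at every point of continuity. A semicontinuous function on a Banach space is continuous on a residual set. ■

**Lemma 6** *For all $u$ in a residual set, the optimal plan is unique at almost every initial state.*

**Proof.** For each integer $j$, consider the pairs $(u,s)$ that have two optimal plans with $\sum\beta^t|x_t-x_t'|\ge1/j$. These pairs form a closed set. By Lemma 5, the returns in question form a $G_\delta$, and it remains to prove density.

Let $f_1,f_2,\dots$ be positive multiples of the monomials in $(x,y)$, with $\sum\|f_n\|$ as small as we please. Consider the return $u+\sum\xi_nf_n$, where the $\xi_n$ are independent and uniform on $[0,1]$. Fix $s$. The value at $s$ is convex in each $\xi_n$, so almost surely all its partial derivatives exist. In that event, all optimal plans from $s$ give the same value to each sum $\sum_t\beta^tf_n(x_t,x_{t+1})$. They therefore have the same occupation measure $\sum_t\beta^t\delta_{(x_t,x_{t+1})}$.

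This forces uniqueness. Suppose two optimal plans agree through date $t$, and then move from $x=x_t$ to distinct states $y$ and $y'$. Continue the first from date $t$ with a stationary optimal policy that sends $x$ to $y$. The resulting optimal plan never makes the transition $(x,y')$ from date $t$ on. So it gives that point less mass than the second plan does, a contradiction. Fubini's theorem completes the proof. ■

Let $C$ be a positive integer and $e$ a coordinate unit vector. Let $F(C,e)$ be the set of pairs $(u,s)$ such that some optimal plan from $s$ has two multiplier sequences, both bounded by $C$, whose shadow prices satisfy
$$e\cdot(p_0-p_0')\ge1/C.\tag{4.2}$$
For integers $1\le k<l$, say that a plan has *type* $(k,l)$ if $x_{t+l-k}=x_t$ for all $t\ge k$. Define $F(C,e,k,l)$ in the same way as $F(C,e)$, with the plan required to have type $(k,l)$. By compactness, all these sets are closed. For each integer $L$, the set of $u$ for which $V_u$ is $L$-Lipschitz is also closed, so its boundary is nowhere dense.

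Let $\mathcal G$ be the set of returns that satisfy the conclusion of Lemma 6, satisfy (4.1) for every $F(C,e)$ and $F(C,e,k,l)$, and lie on none of these boundaries. Then $\mathcal G$ is residual in $\mathcal C$.

## 4.2 Uniqueness of the Shadow Price

We need one elementary estimate.

**Lemma 7** *Let $f_1,f_2$ be $\Lambda$-Lipschitz functions on $\mathbf R$ of period one, such that each $f_i(b)+\Lambda b^2$ is convex. Let $G$ differ from $f_1-f_2$ by a constant, and put $I=\int_0^1|G|$. Then for $\kappa>0$,*
$$\big|\{b\in[0,1]:|G'(b)|\ge\kappa\Lambda\}\big|\le16\kappa^{-2}(I/\Lambda)^{1/2}.$$

**Proof.** By Chebyshev's inequality it suffices to show that $\int_0^1(G')^2\le16\Lambda(I\Lambda)^{1/2}$. This is clear if $I=0$. It is also clear if $I>\Lambda$, because $|G'|\le2\Lambda$.

Otherwise, average $|G|$ over an interval of length $(I/\Lambda)^{1/2}$ centered at its maximum. This gives $\sup|G|\le2(I\Lambda)^{1/2}$. The measure $f_i''+2\Lambda$ is nonnegative and has mass $2\Lambda$ on a period, so $G''$ has total variation at most $8\Lambda$ on a period. Integration by parts gives $\int_0^1(G')^2\le8\Lambda\sup|G|$. ■

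**Proposition 8** *If $u\in\mathcal G$ and $V_u$ is Lipschitz, then $|F(C,e)_u|=0$ for all $C$ and $e$.*

The idea is as follows. By Lemma 4, two different shadow prices produce a concave kink in the value function, unless optimal plans from nearby states separate quickly. We add to the return a fine random pattern of concave caps. Either the pattern holds nearby plans together, or it makes the gradient of the value function oscillate. The second alternative raises $\int|\nabla V|^2$ by a fixed amount, so it can occur only a bounded number of times. We place successive patterns on disjoint regions, so that their slopes do not accumulate.

**Proof.** Suppose $|F(C,e)_u|>0$. Put $\eta=1/C$ and $\theta=1/100$.

*Step 1: Constants.* There is a compact set $S\subset X\cap F(C,e)_u$ of positive measure on which the optimal plan $(x_t(s))$ is unique, and on which one of the following holds.

**(A)** For every $s\in S$, the states $x_1(s),x_2(s),\dots$ are distinct.

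**(P)** There are $1\le k<l$ such that, for every $s\in S$, the states $x_1(s),\dots,x_{l-1}(s)$ are distinct and $x_l(s)=x_k(s)$.

Uniqueness makes each $x_t(\cdot)$ continuous on $S$. In case (P) it also forces the plan to have type $(k,l)$, because the tails from dates $k$ and $l$ can be substituted for each other. Let $F=F(C,e)$ in case (A) and $F=F(C,e,k,l)$ in case (P). Then $S\subset F_u$.

Since $u\in\mathcal G$, there are $L,\varepsilon>0$ such that
$$V_{u[\varphi]}\text{ is }L\text{-Lipschitz}\qquad\text{and}\qquad|S\setminus F_{u[\varphi]}|\le\theta|S|\tag{4.3}$$
for all smooth $\varphi$ with $\sup|\varphi|\le\varepsilon$ and $\sup|\nabla\varphi|\le2\varepsilon$. By mollification, the first assertion extends to Lipschitz $\varphi$ with these bounds.

Let $K$ bound $|p_t|$ for all multipliers bounded by $C$. The same $K$ serves for every $u[\varphi]$, since $\varphi$ does not affect $u_x$. Let $c_0$ be the constant in the maximal inequality (6.1), and let $c_1=1024\,m\sum_{j\ge0}2^{-j/4}$. Put
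$$H=\frac{\sqrt m(L+K)}{\eta},\quad a=\frac{\varepsilon}{4\sqrt m},\quad\alpha=\min\Big\{\frac{\theta\eta}{8},\frac{a\theta^2}{16c_1^2H}\Big\},\quad\gamma=\frac{\alpha\sqrt{\theta|S|}}{c_0},$$
and fix an integer $M\ge2L^2|X|/\gamma^2$.

*Step 2: Cubes and colors.* In case (A), choose $N$ and then $N'\ge N$ so that
$$M(1-1/M)^N\le\theta,\qquad\sum_{t>N'}\beta^t\le\beta^N/16.\tag{4.4}$$
In case (P), put $N=N'=l-1$.

Take a grid of open cubes so fine that, for each $s\in S$, no two of $x_1(s),\dots,x_{N'}(s)$ lie in one cube. Translate the grid so that, for almost every $s\in S$, none of these states lies on a face. Keep the finitely many cubes that meet $X$.

In case (P), leave the cubes uncolored. In case (A), give them independent uniform colors from $\{1,\dots,M\}$. By (4.4) and Fubini's theorem, we can fix a coloring for which $x_1(s),\dots,x_N(s)$ visit all $M$ colors, except for $s$ in a set of measure at most $\theta|S|$.

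Let $S'\subset S$ be compact, of measure at least $(1-2\theta)|S|$, and disjoint from these exceptional sets. In each cube $Q$ choose a smaller concentric open cube $Q^\circ$, so that the $Q^\circ$ cover $\{x_t(s):s\in S',\,1\le t\le N'\}$. Choose smooth $\chi_Q:\mathbf R^m\to[0,1]$, compactly supported in $Q$ and equal to $1$ on $Q^\circ$.

By compactness and uniqueness, there is a positive $\sigma<\min\{\varepsilon,\operatorname{dist}(S,\partial X)\}$ with the following property.

(∗) *Let $\varphi$ be continuous with $\sup|\varphi|\le\sigma$, let $s\in S'$, and let $|s'-s|\le\sigma$. Then at each date $1\le t\le N'$, every optimal plan for $u[\varphi]$ from $s'$ lies in the same $Q^\circ$ as $x_t(s)$.*

*Step 3: A color to which the gradient is insensitive.* Call a Lipschitz function *$i$-admissible* if it has compact support in the union of the open cubes, is $\varepsilon$-Lipschitz on each cube of color $i$, and is $(\varepsilon/M)$-Lipschitz on each other cube. Mollification with a small radius preserves this property.

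We claim that there are $i\le M$, $\sigma^*\in(0,\sigma/2)$ and a return $u^*=u[\varphi_1+\dots+\varphi_{i-1}]$, where each $\varphi_j$ is smooth and $j$-admissible with $\sup|\varphi_j|\le\sigma/(2M)$, such that
$$\|\nabla V_{u^*[\varphi]}-\nabla V_{u^*}\|_{L^2(X)}\le\gamma\quad\text{for all $i$-admissible $\varphi$ with }\sup|\varphi|\le\sigma^*.\tag{4.5}$$
A sum of admissible functions with distinct indices has slope at most $2\varepsilon$. So all value functions that arise here are $L$-Lipschitz.

Start with $i=1$ and $u^*=u$. If (4.5) fails for every $\sigma^*$, there are $i$-admissible $\psi_n\to0$ uniformly such that $V_n=V_{u^*[\psi_n]}$ satisfies $\|\nabla V_n-\nabla V_{u^*}\|_2>\gamma$. Uniform convergence of $L$-Lipschitz functions implies weak $L^2$ convergence of their gradients. By weak lower semicontinuity of the norm, we may therefore mollify and take the $\psi_n$ smooth. Weak convergence also gives
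$$\|\nabla V_n\|_2^2=\|\nabla V_{u^*}\|_2^2+\|\nabla V_n-\nabla V_{u^*}\|_2^2+o(1).$$
Take $\varphi_i=\psi_n$ with $n$ large, and pass to $i+1$. The squared norm of the gradient has risen by more than $\gamma^2/2$. It never exceeds $L^2|X|$, so this cannot happen $M$ times. The claim follows. Write $V^*=V_{u^*}$.

*Step 4: The random perturbation.* Let $R\ge1$ be a constant, fixed in Step 6 independently of $r$, and let $r>0$ be small. Set
$$(a_Q,r_Q)=(a,r)\ \text{ if $Q$ has color }i,\qquad(a_Q,r_Q)=(a/M,Rr)\ \text{ otherwise}.$$
Let $J_Q$ be the least nonnegative integer with $2^{J_Q}r_Q\ge4\operatorname{diam}X$. Let $\langle z\rangle\in[-\frac12,\frac12)$ denote $z$ minus its nearest integer. With independent $b_{Q,j,n}$ uniform on $[0,1]$, define
$$\varphi(y)=-\sum_Q\chi_Q(y)\sum_{j=0}^{J_Q}\sum_{n=1}^mA_{Q,j}\Big\langle\frac{y_n}{2^jr_Q}-b_{Q,j,n}\Big\rangle^2,\qquad A_{Q,j}=a_Qr_Q2^{j/2}.$$
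The factor that multiplies $\chi_Q$ is $O(\sqrt r)$ uniformly. Its slope is at most $\sqrt m\,a_Q\sum_j2^{-j/2}<3.5\sqrt m\,a_Q$. Hence, for small $r$ and every $b$, $\varphi$ is $i$-admissible and $\sup|\varphi|\le\sigma^*$.

Write $\tilde V=V_{u^*[\varphi]}$, let $\mathbf E$ denote expectation over $b$, and put
$$G(s,s')=(\tilde V-V^*)(s')-(\tilde V-V^*)(s),\qquad Y(s)=\mathbf E\sup_{\delta\ne0,\ s+\delta e\in X}\frac{|G(s,s+\delta e)|}{|\delta|}.$$
Then $Y\le2L$. By (4.5) and (6.1), $\|Y\|_2\le c_0\gamma$, and so
$$|\{Y>\alpha\}|\le\theta|S|.\tag{4.6}$$

*Step 5: Locking two plans together.* Fix $s\in S'$, a point $s'$ with $|s'-s|\le\sigma$, and a date $1\le t\le N$. Let $Q$ be the cube containing $x_t(s)$. Say that date $t$ is *locked* if, for all $j$ and $n$, the partial derivatives of $\tilde V(s)$ and $\tilde V(s')$ in $b_{Q,j,n}$ exist and differ by less than $A_{Q,j}\beta^t/8$.

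Put $w=2\beta^t$ in case (A) and $w=1/(1-\beta)$ in case (P). Every plan that is optimal from $s$ or $s'$ for some $b$ satisfies $\sum_{\tau\ge1}\beta^\tau\chi_Q(x_\tau)\le w$. In case (A) this follows from (∗) and (4.4).

Freeze all the random variables except $b'=b_{Q,j,n}$. Let $z_\tau$ be the $n$th coordinate of $x_\tau/(2^jr_Q)$. Up to a constant, the payoff of such a plan is
$$-A_{Q,j}\sum_{\tau\ge1}\beta^\tau\chi_Q(x_\tau)\langle z_\tau-b'\rangle^2.\tag{4.7}$$
The function $\langle z-b'\rangle^2-(b')^2$ is concave in $b'$, being a minimum of affine functions. So (4.7) satisfies the hypotheses of Lemma 7 with $\Lambda=A_{Q,j}w$. The same holds for $\tilde V(s)$ and $\tilde V(s')$, which are maxima of such payoffs. Apply the lemma with $\kappa=\beta^t/(8w)$, average over the frozen variables using Jensen's inequality, and sum over $j$ and $n$. Since $w\ge\beta^t$, we obtain
$$\Pr(\text{date $t$ is not locked})\le c_1\Big(\frac w{\beta^t}\Big)^2\Big(\frac{\mathbf E|G(s,s')|}{a_Qr_Q\beta^t}\Big)^{1/2}.\tag{4.8}$$

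Suppose now that date $t$ is locked. Let $(x_\tau)$ and $(x'_\tau)$ be any optimal plans for $u^*[\varphi]$ from $s$ and $s'$, both of type $(k,l)$ in case (P). We show that $\varphi$ is smooth near $x_t$, and that
$$|x_t'-x_t|\le\sqrt m\,r_Q/8,\qquad\varphi(x_t')-\varphi(x_t)\le\nabla\varphi(x_t)\cdot(x_t'-x_t).\tag{4.9}$$

As a function of $b'$, the payoff of $(x_\tau)$ touches $\tilde V(s)$ from below at a point where the latter is differentiable. All kinks in (4.7) are convex, so there is none at this point. Thus $z_t-b'\notin\mathbf Z+\frac12$, and
$$\frac{\partial\tilde V(s)}{\partial b'}=2A_{Q,j}\sum_{\tau\ge1}\beta^\tau\chi_Q(x_\tau)\langle z_\tau-b'\rangle.$$
The same statements hold for the plan from $s'$. The two sums differ by less than $\beta^t/16$.

In case (A), only date $t$ and the dates after $N'$ contribute to the sums. By (4.4), the late dates change their difference by at most $\beta^t/16$. In case (P), only the repetitions of date $t$ contribute. They occur at the same dates in both plans and have total weight at least $\beta^t$. In either case,
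$$|\langle z_t'-b'\rangle-\langle z_t-b'\rangle|<1/8.$$

The difference inside the absolute value is congruent to $z_t'-z_t$ modulo one. At level $j=J_Q$ we have $|z_t'-z_t|\le1/4$, so the two are equal. Hence $z_t-b'$ and $z_t'-b'$ have the same nearest integer, and $|z_t'-z_t|<1/8$. This gives $|z_t'-z_t|<1/4$ at level $j-1$, and we can descend to $j=0$. The first inequality in (4.9) follows.

The nearest integers agree at every level and in every coordinate. So $x_t$ and $x_t'$ lie in a common open box inside $Q^\circ$ on which $\varphi$ is a concave quadratic. This proves the remaining assertions.

*Step 6: Choice of a state and a perturbation.* In case (A), let $T=T(s)\le N$ be the first date $t\ge1$ at which $x_t(s)$ lies in a cube of color $i$, and put $\delta=H\beta^Tr$. Call the dates $1,\dots,T$ *relevant*. In case (P), put $\delta=Hr$ and call the dates $1,\dots,N$ relevant. Let $s^\pm=s\pm\delta e$, with $r$ so small that $Hr\le\sigma$. We have $\mathbf E|G(s,s^\pm)|\le\delta Y(s)$.

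At a relevant date whose cube does not have color $i$, we have $r_Q=Rr$ and $\mathbf E|G(s,s^\pm)|\le2LHr$. The bound (4.8) is then $O(R^{-1/2})$, uniformly in $r$ and $s$. Fix $R$ so that it is at most $\theta/N$. In case (P), also fix a date $T\ge1$ with $\beta^TR\le1$.

The only other relevant date is $T$ in case (A). There the factor $\beta^T$ cancels in (4.8). If $Y(s)\le\alpha$, the bound is at most $4c_1(H\alpha/a)^{1/2}\le\theta$.

Since $V^*$ is differentiable almost everywhere, for small $r$ we have
$$V^*(s^+)+V^*(s^-)-2V^*(s)\ge-\eta\delta/8$$
outside a subset of $S'$ of measure at most $\theta|S|$. If $Y(s)\le\alpha$, Markov's inequality gives $\Pr(|G(s,s^\pm)|>\eta\delta/8)\le\theta$ for each sign. Combine these estimates with (4.6) and Fubini's theorem. We can then fix $b$ so that, for all $s$ in a set $S''\subset S'$ of measure at least $(1-10\theta)|S|$, every relevant date is locked for both pairs $(s,s^\pm)$, and
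$$\tilde V(s^+)+\tilde V(s^-)-2\tilde V(s)\ge-3\eta\delta/8.\tag{4.10}$$

For this $b$, let $\varphi^{(n)}$ be admissible mollifications converging to $\varphi$. Let $\tilde F$ be the set of states that lie in $F_{u^*[\varphi^{(n)}]}$ for infinitely many $n$. By (4.3) and Fatou's lemma, $|S\setminus\tilde F|\le\theta|S|$. Choose $s\in S''\cap\tilde F$.

In case (P) we also require $s^\pm\in\tilde F$. This is possible because $\delta$ is constant in that case and translation is continuous in $L^1$. For small $r$, the requirement excludes a set of measure at most $4\theta|S|$.

*Step 7: The contradiction.* Since $s\in\tilde F$, we can pass to a subsequential limit in the plans, the multipliers, and the gradients of $\varphi^{(n)}$ along the plans. We obtain an optimal plan $(x_t)$ for $u^*[\varphi]$ from $s$, vectors $\zeta_t$, and two sequences of multipliers bounded by $C$. They satisfy (4.2), together with (3.2) and the equation in (3.4) for the return $u^*$. Moreover, $\zeta_t=\nabla\varphi(x_t)$ whenever $\varphi$ is smooth near $x_t$.

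Choose optimal plans $(x_t^\pm)$ from $s^\pm$. In case (P), the same limiting argument lets us take all three plans of type $(k,l)$. Then (4.9) holds for both pairs of plans at all dates $1\le t\le T$, by periodicity in case (P). So all of (3.4) holds. The choices of $H$, $\delta$ and $T$ give
$$(L+K)\beta^T|x_T^\pm-x_T|\le\eta\delta/8.$$

Apply Lemma 4 to $u^*$, with $\rho=\max\{H,\sqrt mR\}\,r$. Use the shadow price $p_0'$ for $s^+$ and the shadow price $p_0$ for $s^-$. Adding the two inequalities and using (4.2), we get
$$\tilde V(s^+)+\tilde V(s^-)-2\tilde V(s)\le-\eta\delta+\eta\delta/4+2\rho\,\omega(\rho).$$
The function $\omega$ does not depend on $r$, and $\delta\ge H\beta^Nr$. So the last term is $o(\delta)$. For small $r$ this contradicts (4.10). ■

## 4.3 The Classical Envelope

**Theorem 9** *Under Assumptions 1 and 2, there is a residual set $\mathcal G\subset\mathcal C$ with the following property. If $u\in\mathcal G$ and $V=V_u$ is Lipschitz, then at almost every $s\in X$:*

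*(i) The optimal plan $(x_t)$ is unique, and it has a bounded multiplier sequence.*

*(ii) $V$ is strictly differentiable at $s$, and every bounded multiplier sequence for this plan satisfies*
$$\nabla V(s)=(u_x-\lambda_0g_x-\mu_0h_x)(s,x_1).\tag{4.11}$$

*(iii) Formula (4.11) also holds for every multiplier of the Bellman equation, that is, every $(\lambda_0,\mu_0)$ with $\lambda_0\ge0$, $\lambda_0g=0$ and $\lambda_0g_y+\mu_0h_y\in u_y+\beta\,\partial V(x_1)$ at $(s,x_1)$.*

**Proof.** Let $s$ have a unique optimal plan and lie in none of the sets $F(C,e)_u$. By Lemma 6 and Proposition 8, almost every $s$ qualifies. All bounded multiplier sequences for the plan then have the same shadow price. By Proposition 3, such sequences exist, and their shadow price is the only element of $\partial^+V(s)$. Hence $\partial V(s)$ is that single point. This proves (i) and (ii).

For (iii), let $\xi\in\partial V(x_1)$ be the vector in the stated inclusion. It is a convex combination of elements of $\partial^+V(x_1)$. Each of these is the shadow price of a bounded multiplier sequence for an optimal plan from $x_1$. By uniqueness, that plan is the tail of $(x_t)$. Take the same convex combination of these sequences and prefix $(\lambda_0,\mu_0)$. The result is a bounded multiplier sequence for $(x_t)$, and (ii) applies. ■

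Part (iii) concerns the multipliers used in [18]. They need not be unique, but they all give the same envelope. The Lipschitz hypothesis follows from a familiar condition on primitives (compare [10]).

**Corollary 10** *Suppose that, for some norm on $\mathbf R^m$, the correspondence $D$ is $\ell$-Lipschitz in the Hausdorff distance, with $\beta\ell<1$. Then (i)-(iii) hold almost everywhere for every $u\in\mathcal G$. Moreover, for each $\kappa>0$ there is an open dense set of returns for which, outside a set of states of measure less than $\kappa$, all multiplier sequences bounded by $1/\kappa$ for optimal plans from a given state have shadow prices within $\kappa$ of each other.*

**Proof.** In that norm, $\operatorname{Lip}(\mathcal BW)\le c\|u\|+\beta\ell\operatorname{Lip}(W)$ for a constant $c$. So $V_u$ is Lipschitz for every $u\in\mathcal C$, and Theorem 9 applies. Let $F$ be the closed set of pairs $(u,s)$ with two such shadow prices at distance at least $\kappa$. The set $\{u:|F_u|<\kappa\}$ is open by Lemma 5, and it contains $\mathcal G$. ■

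The open dense set in the corollary contains a dense set of polynomial returns.

## 4.4 Two Examples

**Example 1** *(Genericity is needed, even with quadratic data).* Let $\beta>1/2$. The state is $(x,z,d,c)$, in
$$X=(-1,2)\times(1/\beta,3)\times(-1,2)\times(-1,4).$$
Denote the next state by primes, and put $\hat x=(x'+(z-1)d')/z$. The constraints and the return are
$$z'=1+z/2,\quad0\le x'\le1,\quad0\le d'\le1,\quad\pm(x-\hat x)\le c'\le3,\qquad u=-c'-2d'(1-d').$$
After the two constraints containing $\hat x$ are multiplied by $z$, all data are polynomials of degree at most two. The constraints are affine in the next state, and the inequalities are strict at $x'=d'=1/2$, $c'=5/2$. So Assumptions 1 and 2 hold.

When the state changes, feasibility can be restored by moving only $z'$ and $c'$. This shows that the hypothesis of Corollary 10 holds with $\ell=1/2$, in the norm $\max\{|x|,|z|,|d|,|c|/4\}$. In particular, $V$ is Lipschitz.

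Let $z_t=2+2^{-t}(z-2)$, and define the compact set
$$E_z=\Big\{\sum_{t\ge0}\frac{d_t(z_t-1)}{z_0\cdots z_t}:\ d_t\in\{0,1\}\Big\}\subset[0,1].$$
It consists of the points $\hat x$ with $x'\in E_{z'}$ and $d'\in\{0,1\}$. We claim that $V=-\operatorname{dist}(x,E_z)$. Given a feasible choice, move $x'$ to a nearest point of $E_{z'}$ and round $d'$. Since $1/z\le\beta$ and $\min\{d',1-d'\}\le2d'(1-d')$, we find
$$\operatorname{dist}(x,E_z)\le c'+2d'(1-d')+\beta\operatorname{dist}(x',E_{z'}).$$
Equality is attained by taking $x'\in E_{z'}$ and $d'\in\{0,1\}$ with $\hat x$ nearest to $x$, and $c'=|x-\hat x|$. So the claimed function solves the Bellman equation.

For $z>2$, $E_z$ is a Cantor set of measure $\prod_t(2/z_t)>0$. Consider the states with $z>2$ and $x\in E_z$, which form a set of positive measure. There $V$ attains its maximum, so $\nabla V=0$ at almost all of them. Gaps of $E_z$ accumulate at $x$, and in each gap $V$ has slopes $1$ and $-1$. Hence the first coordinates of the elements of $\partial V$ fill $[-1,1]$, and $V$ is not strictly differentiable.

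At these states the optimal plan is unique, because it must have $c'=0$ and $d'\in\{0,1\}$ at every date, and the two values of $d'$ give disjoint ranges for $\hat x$. By Proposition 3 and convex combination, every number in $[-1,1]$ is the shadow price of $x$ for some bounded multiplier sequence.

**Example 2** *(With shocks, the failure can occur for every return).* Let $X=(-2,2)$ and $k\ge2/\beta$. Let the shocks $z_t$ be independent and uniform on $[0,2\pi]$. Impose the single constraint $x_{t+1}-\sin(kx_t+z_t)=0$, and take any $u\in\mathcal C$. The law of $x_{t+1}$ does not depend on $x_t$. So the expected value function $W(x)$ equals $\mathbf Eu(x,\sin z)$ plus a constant, and the value function is $C^1$.

Put $c_t=\cos(kx_t+z_t)$. The stochastic counterparts of (3.2) and (3.3) are
$$p_t=u_x+k\mu_tc_t,\qquad\mu_t=u_y+\beta\mathbf E_tp_{t+1}.$$
One bounded solution is $\mu_t=u_y+\beta W'(x_{t+1})$. Choose any $\nu_0$, and let $\nu_{t+1}=2c_{t+1}\nu_t/(\beta k)$. Since $\mathbf E_tc_{t+1}^2=1/2$, the process $\mu_t+\nu_t$ is another bounded adapted solution. Its shadow price can be any real number whenever $c_0\ne0$.

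# 5 Applications

## 5.1 Marginal Values in Value Iteration

For concave programs, uniform convergence of value iteration forces convergence of supergradients wherever the limit is differentiable. For general Lipschitz functions, uniform convergence gives only weak convergence of gradients. Theorem 9 recovers the pointwise conclusion almost everywhere for generic returns.

**Corollary 11** *Let $u\in\mathcal G$, and suppose that the iterates $V_n=\mathcal B^nV_0$ have a common Lipschitz constant. Then for almost every $s$, if $s_n\to s$ and $\xi_n\in\partial V_n(s_n)$, we have $\xi_n\to\nabla V_u(s)$.*

Under the hypothesis of Corollary 10, a common constant exists for every Lipschitz $V_0$.

**Proof.** The uniform limit $V_u$ is Lipschitz. Let $s$ be as in Theorem 9. It suffices to treat $\xi_n\in\partial^+V_n(s_n)$. Applying Proposition 3 $n$ times gives an optimal $n$-period plan from $s_n$, with uniformly bounded multipliers and shadow price $\xi_n$. Every subsequence has a further subsequence along which the plans and multipliers converge at each date. The limit plan attains the maximum in the Bellman equation for $V_u$ at each date, so it is optimal. The limit multipliers form a bounded multiplier sequence for it, whose shadow price is $\nabla V_u(s)$ by Theorem 9. ■

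## 5.2 Monotone Controls

In Example 1, the optimal dynamics repeatedly stretch the state space and map two pieces of it onto one. Monotone controls rule this out, and then no genericity is needed.

**Proposition 12** *Let $u\in\mathcal C$ have a Lipschitz value function $V$ and an optimal policy $\pi:X\to X$ that is isotone in the coordinatewise order. Then for almost every $s$, every bounded multiplier sequence for the plan $(\pi^t(s))$ satisfies (4.11).*

**Proof.** Each iterate $\pi^T$ is isotone, and hence differentiable almost everywhere [6]. On each segment of $X$ parallel to a coordinate vector $e$, the integral of $|\partial_e\pi^T|$ is at most $m\operatorname{diam}X$. Therefore $\sum_T\beta^T|\partial_e\pi^T(s)|<\infty$ for almost every $s$.

Take such an $s$ at which $V$ and all the iterates are differentiable. Apply Lemma 4 with $\varphi=0$ to the plans from $s$ and $s+\delta e$, and let $\delta\to0$ from each side. This gives
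$$|\partial_eV(s)-p_0\cdot e|\le(L+|p_T|)\,\beta^T|\partial_e\pi^T(s)|.$$
The right side tends to zero as $T\to\infty$. ■

# 6 Appendix: Mathematical Terminology

A subset of a Banach space is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense, and countable intersections of residual sets are residual.

A vector $p$ is a *Fréchet supergradient* of $W$ at $x$ if $W(y)\le W(x)+p\cdot(y-x)+o(|y-x|)$. For continuous $W$, the *limiting superdifferential* $\partial^+W(x)$ is the set of limits of Fréchet supergradients at points tending to $x$. If $W$ is $L$-Lipschitz near $x$, this set is nonempty and lies in the ball of radius $L$, and its convex hull is the Clarke gradient $\partial W(x)$ [24].

The function $W$ is *strictly differentiable* at $x$ if $W(y')-W(y)=\nabla W(x)\cdot(y'-y)+o(|y'-y|)$ as $y,y'\to x$. For Lipschitz $W$, this holds exactly when $\partial W(x)$ is a single point ([7], Proposition 2.2.4).

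The one dimensional Hardy-Littlewood maximal inequality, applied on lines parallel to a unit vector $e$, gives an absolute constant $c_0$ such that every Lipschitz $W$ on the convex set $X$ satisfies
$$\Big\|\sup_{\delta\ne0,\ s+\delta e\in X}\frac{|W(s+\delta e)-W(s)|}{|\delta|}\Big\|_{L^2(X)}\le c_0\|\nabla W\|_{L^2(X)}.\tag{6.1}$$
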